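# A Pair-Consistency Oracle for the Minimum Weight All Different Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost based filtering tells us which assignments of a value to a variable can be part of an improving solution. It does not tell us which of them can be made together. We show that, for the minimum weight all different constraint, this information is available for all pairs within the time bound of Sellmann's arc-consistency algorithm. For $n$ variables, $m$ values, total domain size $d$ and real costs, deterministic preprocessing in time $O(n(d+m\log m))$ yields a data structure that takes $O(n^2+m)$ space in addition to the input. Given any two decisions, each of the form $X=\alpha$ or $X\ne\alpha$, it returns in constant time the exact cost of the best solution that satisfies both. The bounds assume unit time arithmetic on costs and machine words of logarithmic length. The main tool is a formula for the cheapest two arc-disjoint paths from two sources to two sinks, in either pairing, in terms of quantities that involve only one source and one sink.

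**Keywords:** optimization constraint, cost based filtering, minimum weight all different constraint, binary nogoods, disjoint paths, distance sensitivity oracle

## 1 Introduction

The minimum weight all different constraint was introduced by Caseau and Laburthe [7], and Focacci, Lodi and Milano [11] used reduced costs to filter its domains. Sellmann [16] showed that one optimal matching and $n$ shortest path computations give arc-consistency in time $O(n(d+m\log m))$. Régin [14] treats the more general cardinality constraint with costs by shortest paths as well, and recent work reduces the number of such computations in practice [15].

All these algorithms judge one assignment at a time. Yet two assignments that are cheap on their own can be expensive together. This matters when a solver looks ahead before branching, or when a side constraint links two variables. We therefore ask: *how much more work is it to know the exact cost of every pair of assignments?*

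A single pair can be evaluated by two shortest path computations. All pairs can be tabulated by running the algorithm of [16] once for each first assignment. For $m=n$ and full domains, this takes time $O(n^5)$ and produces a table of size $\Theta(n^4)$. The closest structural result is the tropical Jacobi identity of Akian, Gaubert and Niv [2], for which Niv, Maccaig and Sergeev [13] gave a graph theoretic proof. It determines the cost of a pair from four shortest path distances, unless two sums of these distances are equal. However, the sums are equal whenever the two cheapest repairs of the matching compete for an arc, and then the identity does not give the cost.

In this paper, we give an exact formula for that case. It leads to an oracle that is built in time $O(n(d+m\log m))$ and evaluates any pair in constant time. For $m=n$ and full domains, this means $O(n^3)$ time and $O(n^2)$ space. The oracle handles value removals as well as assignments. Its main subroutine is the disjoint paths algorithm of Suurballe and Tarjan [17].

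The construction works in any directed network with $\nu$ nodes, $\mu$ arcs and no negative cycle, and it contains a *distance sensitivity oracle*, which reports distances after the failure of one arc. For real lengths and constant query time, Demetrescu et al. [8] achieved space $O(\nu^2\log\nu)$, Bernstein and Karger [5] reduced the construction time to $O(\nu\mu\,\mathrm{polylog}\,\nu)$, and Duan and Zhang [10] then reduced the space to $O(\nu^2)$. We obtain space $O(\nu^2)$ with deterministic construction time $O(\nu\mu+\nu^2\log\nu)$, the cost of running Dijkstra's algorithm from every node. To our knowledge, both this bound and the oracle for two sources and two sinks are new.

Section 2 defines the problem. Section 3 develops the formula and the oracle, and Section 4 closes with two questions.

## 2 Pairs of Decisions in the Minimum Weight All Different Constraint

We use the notation of [16]. The variables $X_1,\dots,X_n$ have domains $D_1,\dots,D_n$ whose union is $\{\alpha_1,\dots,\alpha_m\}$, where $m\ge n$, and $d:=\sum_i|D_i|$. Assigning $\alpha_j\in D_i$ to $X_i$ has a real cost $c_{ij}$. The constraint $\mathrm{MinWeightAllDiff}(X_1,\dots,X_n,c,\beta)$ requires pairwise different values of total cost less than $\beta$.

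Let $G$ be the bipartite graph with an edge $\{X_i,\alpha_j\}$ of cost $c_{ij}$ for each $\alpha_j\in D_i$. A matching in $G$ is called *perfect* if it covers all variables. The solutions of the constraint are the perfect matchings of cost less than $\beta$.

**Definition 1.** *A* decision *on the edge $\{X_i,\alpha_j\}$ is one of the conditions $X_i=\alpha_j$ and $X_i\neq\alpha_j$. For decisions $\varphi,\psi$, let $\mathrm{opt}(\varphi,\psi)$ be the minimum cost of a perfect matching that satisfies both. The pair is* consistent *if $\mathrm{opt}(\varphi,\psi)<\beta$. A* pair-consistency oracle *is a data structure that returns $\mathrm{opt}(\varphi,\psi)$ for given $\varphi,\psi$.*

Minima over empty sets are $\infty$. The oracle does not depend on $\beta$, so it stays valid when the bound improves. Arc-consistency needs only the queries in which $\varphi=\psi$ is an assignment.

As an example, let $n=m=3$ with full domains, $c_{33}=\lambda>0$ and all other costs zero. After deleting any one variable and any one value, the rest can be matched at cost zero. Still, $X_1=\alpha_1$ and $X_2=\alpha_2$ together cost $\lambda$. So the optimal costs of these subproblems, which is what the shortest path distances in [16] represent, do not determine the costs of pairs.

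Throughout, a cost occupies one memory cell, and costs are added, subtracted and compared in unit time. All other data are kept in machine words of logarithmic length. A minimum cost perfect matching can be found in time $O(n(d+m\log m))$ [1]. If there is no perfect matching, all answers are $\infty$. We therefore fix an optimal perfect matching $M$, and call the values that it does not cover *free*.

## 3 A Pair-Consistency Oracle

Our networks are directed and have no loops or parallel arcs. An arc $e$ has tail $t(e)$, head $h(e)$ and length $\ell(e)$. Paths and cycles are simple, and a path may consist of one node. We write $\mathrm{dist}(a,b)$ for the distance from $a$ to $b$, and $\mathrm{dist}^f(a,b)$ for the distance when the arc $f$ may not be used.

A *link* from $a_1,a_2$ to $b_1,b_2$ is a pair of arc-disjoint paths that lead either from $a_1$ to $b_1$ and from $a_2$ to $b_2$, or from $a_1$ to $b_2$ and from $a_2$ to $b_1$. The four terminals need not be distinct. Let $\mathrm{link}(a_1,a_2;b_1,b_2)$ be the minimum total length of a link. By flow decomposition [1], an arc set that forms a flow with one unit of supply for each $a_i$ and one unit of demand for each $b_j$ splits into a link and cycles.

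### From decisions to paths

As in [16], we direct each edge of $M$ from its variable to its value and give it length $-c_{ij}$. Every other edge is directed from its value to its variable and has length $c_{ij}$. We identify edges with their arcs.

If $m>n$, two perfect matchings may cover different values. As is usual in flow models, we account for this by a further node $\tau$. It has an arc $(\alpha,\tau)$ for each matched value and an arc $(\tau,\alpha)$ for each free value, all of length zero. Call the resulting network $N$. An arc set is *balanced* if in-degree and out-degree agree at every node.

**Lemma 1.** *The network $N$ has no negative cycle. For decisions $\varphi,\psi$ on distinct edges $e,f$, the difference $\mathrm{opt}(\varphi,\psi)-\mathrm{cost}(M)$ equals*

*a) $0$, if $M$ satisfies both decisions;*

*b) $\ell(e)+\mathrm{dist}^f(h(e),t(e))$, if $M$ violates $\varphi$ and satisfies $\psi$;*

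*c) $\ell(e)+\ell(f)+\mathrm{link}(h(e),h(f);t(e),t(f))$, if $M$ violates both.*

*Proof.* For a perfect matching $M'$, let $F$ consist of the symmetric difference $M\oplus M'$ and the $\tau$-arcs of the values covered by exactly one of the two matchings. Then $F$ is balanced, and $\mathrm{cost}(M')=\mathrm{cost}(M)+\ell(F)$.

Conversely, let $F$ be balanced, and let $M'$ be the symmetric difference of $M$ with the edges of $G$ in $F$. Balance at a variable says that its degree in $M'$ is one. Balance at a value says that its degree is the same as in $M$, unless its $\tau$-arc is in $F$, in which case the degree changes from one to zero or from zero to one. So $M'$ is a perfect matching, and the correspondence is a bijection. Since $M$ is optimal, no cycle is negative. Moreover, $M'$ and $M$ differ on a decision about $e$ exactly when $e\in F$.

a) This is immediate.

b) We minimize over balanced sets that contain $e$ but not $f$. Such a set splits into cycles of non-negative length, so a single cycle through $e$ suffices.

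c) We minimize over balanced sets $F$ that contain $e$ and $f$. The set $F\setminus\{e,f\}$ splits into a link and cycles, so $\ell(F)$ is at least the stated value. Conversely, adding $e$ and $f$ to a link gives a balanced multiset in which only $e$ and $f$ can be repeated. Split it into cycles. If some cycle contains both arcs, keep only that cycle. Otherwise, keep one cycle through $e$ and one through $f$. The result is balanced, repeats no arc, contains $e$ and $f$, and is no longer than the multiset. □

Two decisions on the same edge $e$ are contradictory or identical. In the second case, (a) or (b) applies with no arc to avoid.

Next, we reduce the network to $O(n)$ nodes. For each variable, select the two cheapest free values in its domain, or all of them if there are fewer. Let $N'$ arise from $N$ by deleting the free values that no variable selects. It has at most $4n+1$ nodes and $d+3n$ arcs. Put $\rho(z):=\tau$ for a deleted node $z$, and $\rho(z):=z$ otherwise.

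**Lemma 2.** *If $t(e)=t(f)$ is a deleted value, the link in Lemma 1(c) does not exist. In all other cases, the distance in (b) and the link length in (c) may be computed in $N'$, with each sink $z$ replaced by $\rho(z)$.*

*Proof.* The only arc entering a free value $\alpha$ is $(\tau,\alpha)$. This proves the first claim. It also shows that $h(e)$ and $h(f)$ are not free values, and that a path starting at either node contains at most one free value.

Suppose such a path contains $\tau,\alpha,X_i$ in this order, where $\alpha$ is deleted. Then $X_i$ has selected two free values that cost it no more than $\alpha$. In (b), one of their arcs to $X_i$ differs from $f$. In (c), one of the two values is not on the other path of the link. We replace $\alpha$ by that value, which does not increase the length.

Afterwards, a deleted value occurs only as the last node of a path, reached from $\tau$ by an arc of length zero. We drop that arc. Conversely, appending these arcs turns paths in $N'$ into paths in $N$ with the required ends, and it preserves arc-disjointness. □

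### A formula for links

We now consider an arbitrary network with $\nu\geq 2$ nodes, $\mu$ arcs and no negative cycle. Node potentials, found in time $O(\nu\mu)$, make all lengths non-negative [1]. They change distances and link lengths by amounts that depend only on the terminals. We therefore assume $\ell\ge0$.

Number the nodes. If $b$ is reachable from $a$, consider the shortest paths from $a$ to $b$ that have the fewest arcs. The *canonical path* $P(a,b)$ is the one among them with the lexicographically smallest node sequence. Subpaths of canonical paths are canonical, since a better subpath would give a better path. Hence the canonical paths leaving $a$ form an out-tree $T_a$, and those entering $b$ form an in-tree $\overline T_b$.

For $v$ reachable from $u$, we define the *surcharge*

$$\gamma(u,v):=\mathrm{link}(u,u;v,v)-2\,\mathrm{dist}(u,v).$$

It is the extra cost of making two paths from $u$ to $v$ arc-disjoint, and it may be infinite. We will see that distances, canonical paths and surcharges together determine all $\nu^4$ link lengths.

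Fix terminals $a_1,a_2,b_1,b_2$, write $P_{ij}:=P(a_i,b_j)$, and let

$$\delta:=\min\{\mathrm{dist}(a_1,b_1)+\mathrm{dist}(a_2,b_2),\ \mathrm{dist}(a_1,b_2)+\mathrm{dist}(a_2,b_1)\}.$$

We call the terminals *congested* if all four paths $P_{ij}$ exist and have an arc in common.

**Lemma 3.**

*a) Suppose a subnetwork $H$ contains a path from $a_1$ to $b_1$ and a path from $a_2$ to $b_2$, but no link. Then some arc lies on every path in $H$ from $\{a_1,a_2\}$ to $\{b_1,b_2\}$.*

*b) Suppose the terminals are congested. Let $x$ be the lowest common ancestor of $a_1,a_2$ in $\overline T_{b_1}$, and let $y$ be that of $b_1,b_2$ in $T_{a_1}$. Then $x\ne y$, and each $P_{ij}$ is the concatenation of $P(a_i,x)$, $P(x,y)$ and $P(y,b_j)$. The arcs common to all four paths are exactly those of $P(x,y)$.*

*Proof.* a) Add a new source with one arc for each $a_i$, and a new sink with one arc for each $b_j$. There are no two arc-disjoint paths from the source to the sink. By Menger's theorem, a single arc meets all paths between them. It is not a new arc, because the two given paths extend to source-sink paths that share no new arc.

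b) Let $g$ be a common arc. Then $P_{ij}$ consists of $P(a_i,t(g))$, the arc $g$, and $P(h(g),b_j)$. The two initial parts lie in $\overline T_{b_1}$ and merge at $x$. The two final parts lie in $T_{a_1}$ and separate at $y$. This gives the decomposition, with $g$ on $P(x,y)$. No arc of $P(a_1,x)$ lies on $P_{21}$, and no arc of $P(y,b_1)$ lies on $P_{12}$. □

**Theorem 1.** *In a network with non-negative lengths, $\mathrm{link}(a_1,a_2;b_1,b_2)=\delta$ if the terminals are not congested. If they are congested, let $U$ be the node set of $P(a_1,x)\cup P(a_2,x)$, and let $W$ be the node set of $P(y,b_1)\cup P(y,b_2)$. Then*

$$\mathrm{link}(a_1,a_2;b_1,b_2)=\delta+\min_{u\in U,\ v\in W}\gamma(u,v).$$

*Proof.* Write $\Lambda$ for the link length. Clearly $\Lambda\ge\delta$. If $\delta=\infty$, the terminals are not congested and we are done. So let $\delta$ be finite.

The value $\delta$ is the optimum of the flow problem from $a_1,a_2$ to $b_1,b_2$ without capacities. By linear programming duality, there are potentials $\pi$ with

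$$\overline\ell(e):=\ell(e)+\pi(t(e))-\pi(h(e))\ge0 \ \text{ for all } e,\qquad \pi(b_1)+\pi(b_2)-\pi(a_1)-\pi(a_2)=\delta.$$

For two paths that join the sources to the sinks in either pairing, the total length is $\delta$ plus the total reduced length. In particular, if the total length is $\delta$, all their arcs are *tight*, that is, have reduced length zero. Since a link uses no arc twice, we also have

$$\Lambda\le\delta+\overline\ell(H)\quad\text{for every subnetwork $H$ that contains a link,}\tag{1}$$

where $\overline\ell(H)$ is the sum over all arcs of $H$.

*The first claim.* Suppose $\Lambda>\delta$. By symmetry, we may assume that $P_{11}$ and $P_{22}$ have total length $\delta$. The subnetwork of tight arcs contains these two paths, and by (1) it contains no link. Lemma 3(a) gives an arc $g$ on all tight paths from a source to a sink. Exchanging the parts of $P_{11}$ and $P_{22}$ after $g$ shows that the other pairing also attains $\delta$. So $P_{12}$ and $P_{21}$ exist and are tight, and they contain $g$ as well. Thus the terminals are congested.

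*The congested case.* Let $Y$ be the union of the four paths, and let $S:=P(x,y)$. By Lemma 3(b), both pairings have the same length, so all arcs of $Y$ are tight. Since each $P_{ij}$ is simple, $U$ and $W$ are disjoint and contain no inner node of $S$. For $u\in U$ and $v\in W$, the path $P(u,v)$ is part of some $P_{ij}$, so $\mathrm{dist}(u,v)=\pi(v)-\pi(u)$. Therefore

$$\gamma(u,v)\ \text{ is the minimum reduced length of two arc-disjoint paths from $u$ to $v$.}\tag{2}$$

"$\le$": Let $u\in U$ and $v\in W$ have finite surcharge, and let $Q_1,Q_2$ attain the minimum in (2). Then $H:=Y\cup Q_1\cup Q_2$ satisfies $\overline\ell(H)=\gamma(u,v)$. Suppose $H$ contains no link. By Lemma 3, some arc $g$ of $S$ lies on all source-sink paths in $H$. But one of $Q_1,Q_2$ avoids $g$. Moreover, $Y$ contains a path from a source to $u$ and a path from $v$ to a sink that use no arc of $S$. Together, these give a source-sink walk that avoids $g$, a contradiction. By (1), $\Lambda\le\delta+\gamma(u,v)$.

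"$\ge$": We may assume that $\Lambda$ is finite. Let $R_1,R_2$ be an optimal link and $H:=Y\cup R_1\cup R_2$, so that $\overline\ell(H)=\Lambda-\delta$. By (2), it suffices to find in $H$ two arc-disjoint paths from a single node of $U$ to a single node of $W$.

Let $H'$ be the multigraph obtained from $H$ by reversing the arcs of $S$, and let $C$ be the set of nodes reachable from $U$ in $H'$. Every arc of $H$ that leaves $C$ belongs to $S$, and no arc of $S$ enters $C$. As $S$ is a path, at most one arc of $H$ leaves $C$. If $C$ were disjoint from $W$, both $R_1$ and $R_2$ would have to use that arc. Hence $H'$ contains a path $R$ from some $u\in U$ to some $v\in W$. We choose $R$ without inner nodes in $U\cup W$.

Now augment $S$ along $R$: remove the arcs of $S$ that $R$ traverses in reverse, and add the other arcs of $R$. We obtain an arc set $F\subseteq H$ that forms a flow from $x,u$ to $y,v$. No arc of $F$ has both ends in $U$ or both ends in $W$. So $F$ shares no arc with $P(u,x)$ or $P(y,v)$. Adding these two paths gives an arc set in $H$ that carries two units from $u$ to $v$, and this set contains the required paths. □

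The same table of surcharges describes arc failures. If $f$ is not on $P(a,b)$, then $\mathrm{dist}^f(a,b)=\mathrm{dist}(a,b)$. The other case is as follows.

**Lemma 4.** *If $f$ lies on $P(a,b)$, then*

$$\mathrm{dist}^f(a,b)=\mathrm{dist}(a,b)+\min\{\gamma(u,v)\mid u\in P(a,t(f)),\ v\in P(h(f),b)\}.$$

*Proof.* "$\le$": Of two optimal arc-disjoint paths from $u$ to $v$, one avoids $f$. Its length is at most $\mathrm{dist}(u,v)+\gamma(u,v)$, since the other has length at least $\mathrm{dist}(u,v)$. Extend it by $P(a,u)$ and $P(v,b)$.

"$\ge$": Let $R$ be a path from $a$ to $b$ that avoids $f$. Let $v$ be its first node on $P(h(f),b)$, and let $u$ be its last node before $v$ on $P(a,t(f))$. The part $R'$ from $u$ to $v$ has no inner node on $P(a,b)$ and is not the arc $f$. So it shares no arc with $P(u,v)$, and

$$\gamma(u,v)\le\ell(R')-\mathrm{dist}(u,v)\le\ell(R)-\mathrm{dist}(a,b).\qquad\square$$

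### Evaluating the formula in constant time

We use the following known results.

- For a given node $u$ and non-negative lengths, the values $\mathrm{link}(u,u;v,v)$ for all $v$ can be computed deterministically in time $O(\mu+\nu\log\nu)$. This is the algorithm of Suurballe and Tarjan [17], implemented with Fibonacci heaps [12]; see also [6].
- After linear time preprocessing of a rooted tree, lowest common ancestors and ancestors at a given depth can be found in constant time [3, 4].

For each $b$, we run Dijkstra's algorithm backwards from $b$, comparing paths first by length and then by number of arcs. The parent of $a$ in $\overline T_b$ is the smallest successor $z$ of $a$ that continues an optimal path, and one scan of the arcs finds all these parents. The parent of $b$ in $T_a$ is $a$ if $z=b$, and otherwise it is the parent of $b$ in $T_z$. Thus all distances, all surcharges, and all trees with their ancestor structures take time $O(\nu(\mu+\nu\log\nu))$ and space $O(\nu^2)$. We can then find the node at any given position of a canonical path in constant time.

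A *box* is a pair $(I,J)$ of non-empty, node-disjoint subpaths of one canonical path, with $I$ before $J$. Its *value* is the minimum of $\gamma(u,v)$ over $u\in I$ and $v\in J$. Its *ends* are the first node $a$ of $I$ and the last node $b$ of $J$. Since $I$ is a prefix and $J$ a suffix of $P(a,b)$, the box is identified by $a$, $b$ and the node counts $|I|,|J|$. Theorem 1 asks for the values of four boxes, one on each $P_{ij}$, and Lemma 4 asks for one.

To evaluate boxes, we combine tables for power-of-two positions on shortest paths, as in [8], with marked tree nodes and short encodings of positions, as in [10].

**Lemma 5.** *With $O(\nu^2\log\nu)$ further preprocessing time and $O(\nu^2)$ space, the value of any box can be found in constant time.*

*Proof.* Let $L$ be the smallest power of two that is at least $(\log_2\nu)^2$. In each of the $2\nu$ trees, choose a residue modulo $L$ that is the depth residue of at most $\nu/L$ nodes. Call $(a,b)$ *marked* if the depth of $b$ in $T_a$, or the depth of $a$ in $\overline T_b$, has the residue chosen for that tree. At most $2\nu^2/L$ pairs are marked.

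We store a box if $|I|$ and $|J|$ are powers of two and one of the following holds.

- *Its ends form a marked pair.* We store its value. There are $O((\nu^2/L)\log^2\nu)=O(\nu^2)$ such boxes.
- *It is small, meaning $|I|,|J|\le L$.* We store the positions within $I$ and $J$ of a minimizing pair $u,v$. The value is then found by two ancestor queries and one look-up of $\gamma$. For fixed ends, these entries need $O(\log^3L)$ bits altogether, which fit into $O(1)$ words.

We first observe that, for any residue $r$, an interval of integers can be covered by at most four subintervals such that the size of each is a power of two, and each has size at most $L$ or a largest element congruent to $r$ modulo $L$. If the interval has fewer than $2L$ elements, take a prefix and a suffix of the largest power-of-two size that fits. Otherwise, let $z_1<z_2$ be its first and last elements congruent to $r$, and let $p$ be the largest power of two with $p\le z_2-z_1$. Then $L$ divides $p$. Take the first $L$ elements, the last $L$ elements, and the intervals $(z_1,z_1+p]$ and $(z_2-p,z_2]$.

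Now we cover $I\times J$ for an arbitrary box $(I,J)$.

1. Cover $I$ by a prefix and a suffix of power-of-two size. Let $I'$ be either of them, with first node $a'$.
2. Apply the observation to the depths of the nodes of $J$ in $T_{a'}$, using the residue of that tree. For each resulting piece $J'$, the box $(I',J')$ has marked ends, or $|J'|\le L$.
3. In the latter case, let $b'$ be the last node of $J'$. Apply the observation to the depths of the nodes of $I'$ in $\overline T_{b'}$, using the residue of that tree. The deepest node of each resulting piece $I''$ is its first node. Hence $(I'',J')$ has marked ends or is small.

In constant time, this yields at most 32 stored boxes whose union is $I\times J$. The least of their values is the answer.

We fill the tables in order of increasing $|I|\cdot|J|$. Boxes with product one are trivial. Any other stored box is split into two halves along a side of size greater than one. The halves of a small box are small, so their minimizing positions are already known. The halves of a box with marked ends are evaluated by the procedure above, which consults only boxes of smaller product. Each entry thus takes constant time, and there are $O(\nu^2(1+\log L)^2)=O(\nu^2\log\nu)$ entries. □

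**Theorem 2.** *A directed network with $\nu$ nodes, $\mu$ arcs, real lengths and no negative cycle can be preprocessed deterministically in time $O(\nu\mu+\nu^2\log\nu)$ into a structure of size $O(\nu^2)$ that returns any value $\mathrm{link}(a_1,a_2;b_1,b_2)$ or $\mathrm{dist}^f(a,b)$ in constant time.*

*Proof.* By Theorem 1 and Lemmas 4 and 5, it only remains to distinguish the cases in constant time. An arc $f$ lies on $P(a,b)$ exactly when, in $T_a$, the node $h(f)$ is $b$ or an ancestor of $b$, and its parent is $t(f)$.

To test for congestion, check that the four distances are finite, and compute $x$ and $y$ as in Lemma 3(b). If $x$ does not strictly precede $y$ on $P_{11}$, that lemma shows that the terminals are not congested. Otherwise, the arc of $P_{11}$ that leaves $x$ also lies on $P_{21}$ and $P_{12}$. By the same lemma, the terminals are congested exactly when this arc lies on $P_{22}$. □

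### The oracle and its use

The complete algorithm computes $M$, builds $N'$ in time $O(d)$, and applies Theorem 2 with $\nu=O(n)$ and $\mu=O(d)$. The last step takes time $O(n(d+n\log n))$. We keep the resulting structure, the matching, and a table of size $O(m)$ that maps values to nodes of $N'$. By Lemmas 1 and 2, each pair of decisions needs at most one query to the structure. We have proved:

**Theorem 3.** *For the minimum weight all different constraint with real costs, a pair-consistency oracle with constant worst case query time can be built deterministically in time $O(n(d+m\log m))$. It occupies $O(n^2+m)$ space in addition to the input.*

**Corollary 1.** *Once the oracle is built, the following hold for every bound $\beta$.*

*a) All inconsistent pairs of decisions can be listed in time $O(d^2)$.*

*b) For any one branching decision $\varphi$, the arc-consistent domains of the constraint under $\varphi$ can be computed in time $O(d)$.*

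*c) Let a binary side constraint be given by a list of $s\geq 1$ allowed value pairs. In time $O(s)$, we can remove all pairs that extend to no solution, and find the minimum cost of a perfect matching that satisfies the side constraint.*

*Proof.* For (a), query all pairs of decisions. For (b), keep $\alpha_j$ in $D_i$ exactly when $\mathrm{opt}(\varphi,X_i=\alpha_j)<\beta$. For (c), query each allowed pair. □

For $m=n$ and full domains, the costs of all $\Theta(n^4)$ pairs are therefore obtained in time $O(n^4)$, including preprocessing. Note that (b) evaluates every child of the current choice point in linear time, but does not build an oracle for that child.

## 4 Conclusions

We have shown that the time bound of Sellmann's arc-consistency algorithm suffices to make the exact cost of every pair of decisions available in constant time. When two repairs of the optimal matching compete for a path, the price of separating them is one entry of a table of quadratic size, and a range minimum query finds that entry.

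We leave two questions open. First, can three decisions be handled with the same preprocessing time, up to logarithmic factors? This includes distances under two arc failures, for which the oracle of Duan and Pettie [9] is much more involved than those for one failure. Second, is there an analogue of Theorem 1 for perfect matchings in non-bipartite graphs, and hence for the symmetric all different constraint with costs?
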